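# As Credible as the Truth: Convex Expert Criteria Are Nearly Free for Every Learner in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is more likely to be used if it agrees with what experts know. But experts can be incomplete or wrong, and agreement should not be bought with accuracy. Let an expert score models by any function with closed convex sublevel sets, such as the EYE penalty or the total weight on unlisted features. We study fixed-design regression with Gaussian noise of known variance $\sigma^2$, over a closed convex class containing the truth. We prove that every learner of finite risk has a counterpart, using the same data, that scores at least as well as the true model with probability $1-\alpha$. At every truth, its risk is at most $1+\eta$ times the original risk plus $c(\eta,\alpha)\sigma^2$. The constant does not depend on the dimension, the design, the expert or the learner. This is an existence theorem, and the constant is very large. For bounded outcomes, given a validation set and the covariate distribution, we also give an explicit procedure with small constants. Finally, we show that convexity cannot be dropped.

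**Keywords:** Model Interpretability, Expert Knowledge, Risk Bounds

## 1 Introduction

Wang, Oh, Wang and Wiens [1] call a model *credible* if it meets two constraints. Its structure should follow expert knowledge wherever the data allow, and it should predict as well as competing models. They propose the EYE penalty and prove that it has the desired structure when features are perfectly correlated. They check the performance constraint by experiment, and leave open both the optimality of EYE and the nonlinear case.

Behind these lies a more basic question: *can the two constraints always be met together?* The difficulty is that the competitor is arbitrary. It may exploit structure that neither we nor the expert know about, and it may be very accurate on exactly the problems where the expert is mistaken.

We take the true model as the standard for structure. A learner should depart from the expert's view no more than the truth does. If the expert is right, this demands full agreement. If she has missed something, it permits as much disagreement as is really there. Our contributions are:

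- a proof that, in Gaussian regression with known variance, this standard can be met for **every convex criterion and every learner**, on the same data, with a risk factor arbitrarily close to one and a dimension-free additive term (Theorem 1);
- an explicit procedure for nonlinear predictors of bounded outcomes, which needs a validation set and the covariate distribution (Theorem 2);
- lower bounds showing that the additive term and convexity are both needed (Proposition 3).

Section 2 reviews earlier work. Section 3 gives definitions and results, Section 4 applies them, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

EYE has been extended to learned concepts in order to suppress shortcuts [2]. Hong et al. [3] show that it can fail at this when shortcuts are correlated with unknown concepts. These papers analyze particular penalties and do not compare their risk with that of an arbitrary learner.

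The closest precedent for our standard is Donoho's theorem that wavelet soft thresholding is, with high probability, at least as smooth as the truth, while being minimax up to logarithmic factors [4]. That result concerns one estimator, and smoothness measures that decrease under coordinatewise shrinkage. Another classical route is to return the simplest model in a confidence region [5, 6]. Accuracy is then limited by the size of the region.

Shape constraints can be imposed on a black-box predictor after training [8, 9]. Projection onto a convex constraint cannot hurt if the constraint is true, so the real problem is to decide how much of it to impose. Minimax rates for testing convex hypotheses generally grow with the dimension [10, 11]. Universal inference [12] gives dimension-free validity by sample splitting, including for choosing among nested models, and our Theorem 2 follows its spirit. To our knowledge, no earlier result transfers the risk of an arbitrary learner to an arbitrary convex criterion without splitting.

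The proof of Theorem 1 borrows several ideas. Adding a small Gaussian observation to decompose a posterior is stochastic localization [14, 15]. Shifting the data to show that a log-likelihood ratio cannot stay bounded is inspired by Eldan and Lee [16]. Lemma 6 is a crude form of Lépingle's inequality [17]. The passage from priors to a single learner is Wald–Le Cam duality [18].

## 3 Proposed Approach

### 3.1 Definition and Notation

We observe $y=\mu+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $\sigma$ is known. The mean $\mu$ lies in a closed convex set $\mathcal M\subseteq\mathbb R^n$. For linear models $\mu=X\theta$, and $\mathcal M$ is the column space of $X$. A *learner* is a possibly randomized estimator $\hat\mu(y)$, and
$$\operatorname{Risk}(\hat\mu,\mu)=\mathbb E_\mu\|\hat\mu-\mu\|^2 .$$
The squared error is summed over observations, so fitting one parameter costs $\sigma^2$.

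A *criterion* is a function $\Phi:\mathcal M\to\mathbb R$, fixed before the outcomes are seen. Smaller values mean closer agreement with the expert. We call $\Phi$ *convex* if every set $C_t=\{a\in\mathcal M:\Phi(a)\le t\}$ is closed and convex. This is weaker than being a continuous convex function.

**Definition.** An $\mathcal M$-valued learner $\tilde\mu$ is *$\alpha$-credible* for $\Phi$ if
$$\mathbb P_\mu\big(\Phi(\tilde\mu)\le\Phi(\mu)\big)\ge1-\alpha\qquad\text{for every }\mu\in\mathcal M .$$

This is our version of the structure constraint. The performance constraint asks that $\tilde\mu$ have nearly the risk of a given learner $\hat\mu$, at every $\mu$.

### 3.2 Naïve Approaches

Let $\mathcal K$ be the features known to the expert and $\mathcal U$ the rest, with $d$ features in all. One could simply tune the penalty
$$\operatorname{eye}(\theta)=\|\theta_{\mathcal U}\|_1+\sqrt{\|\theta_{\mathcal U}\|_1^2+\|\theta_{\mathcal K}\|_2^2}.$$
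This can violate the performance constraint. For $X=I$ there is a truth with one nonzero weight at which EYE has risk of order at least $\sigma^2|\mathcal K|$, however it is tuned (Appendix A.6). The LASSO has risk $O(\sigma^2\log d)$ there.

One could instead minimize $\Phi$ over a confidence ball. For an unrestricted mean, such a ball has squared radius of order at least $\sigma^2\sqrt n$ [7], even where $\hat\mu$ is far more accurate.

Finally, one could reserve part of the data to test the expert. But $\hat\mu$ then has less data, and an arbitrary learner need not tolerate this. There are problems in which the best possible error jumps from negligible to trivial under a slight increase in noise [13].

### 3.3 Credibility from the Same Data

**Theorem 1.** *For all $\eta,\alpha\in(0,1)$ there is a constant $c(\eta,\alpha)$ with the following property. Let $n$, $\sigma$ and the closed convex set $\mathcal M$ be arbitrary. Let $\Phi$ be a convex criterion, and let $\hat\mu$ be a learner with finite risk on $\mathcal M$. Then there is a randomized $\alpha$-credible learner $\tilde\mu$, based on the same observation $y$, such that*
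$$\operatorname{Risk}(\tilde\mu,\mu)\le(1+\eta)\operatorname{Risk}(\hat\mu,\mu)+c(\eta,\alpha)\,\sigma^2\qquad\text{for every }\mu\in\mathcal M .$$

No regularity of $\hat\mu$ is assumed, and nothing is assumed about the expert being right. Since the bound holds at each $\mu$, it preserves adaptation to any structure that $\hat\mu$ exploits.

The proof runs as follows. By duality, it suffices to compare two Gaussian mixtures, the second of which has its means in a convex set $C$. We must show that where the second is at least as likely as the first, the posterior mean of the first is usually close to $C$.

If it were far from $C$, a small shift of $y$ toward $C$ would make the likelihood ratio enormous, which can happen only rarely. The obstacle is that the direction of the shift depends on $y$. We therefore give the analysis, but not the learner, a little extra information about $\mu$, and take the direction from the refined posterior mean. A pigeonhole argument finds an amount of information at which this direction is stable.

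### 3.4 Credibility from a Validation Set

With held-out data the construction is explicit, and Gaussian noise is not needed. Let $(x,Y)$ have $Y\in[0,1]$, and let $f^*(x)=\mathbb E[Y\mid x]$. In this subsection, norms and projections are those of $L^2(P_x)$, and the covariate distribution $P_x$ is known. The class $\mathcal M$ is a closed convex set of $[0,1]$-valued functions containing $f^*$.

Let $\hat f$ be any $[0,1]$-valued predictor, trained independently of $N$ i.i.d. validation pairs. Say that a candidate $g$ *passes* if
$$T(g):=\frac1N\sum_{i=1}^N\big(Y_i-\hat f(x_i)\big)\big(g(x_i)-\hat f(x_i)\big)\ \ge\ \tfrac34\|g-\hat f\|^2 .$$
Put $\delta=38\log(3/\alpha)/N$. For a convex criterion $\Phi$, proceed as follows.

1. Place each nonempty $C_t$ in the bin $k\ge 0$ for which $k\delta\le\operatorname{dist}(\hat f,C_t)^2<(k+1)\delta$.
2. For each occupied bin, let $g_k$ be the projection of $\hat f$ onto the closure of the union of its sets. Let $f_k$ be the projection onto their intersection.
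3. Accept an occupied bin $k$ if $k=0$ or if $g_k$ passes. Return $\tilde f=f_k$ for the largest accepted $k$, or $\hat f$ if there is none.

This uses $O(N)$ convex projections.

**Theorem 2.** *In this setting:*

*(a) With probability at least $1-\alpha$, both $\Phi(\tilde f)\le\Phi(f^*)$ and*
$$\|\tilde f-f^*\|\le\|\hat f-f^*\|+\sqrt{38\log(3/\alpha)/N}.$$

*(b) Suppose instead that the expert makes $H\ge1$ claims, each a closed convex subset of $\mathcal M$, and that $f^*$ violates an unknown number $s$ of them. A search over subsets of claims returns a predictor $\tilde f$ that, with probability at least $1-\alpha$, violates at most $s$ claims and satisfies*
$$\|\tilde f-f^*\|\le\|\hat f-f^*\|+\sqrt{38\big(s\log(2H)+\log(4/\alpha)\big)/N}.$$

### 3.5 Properties of the Price

We return to the Gaussian model. A constant learner has zero risk at one point, so any lower bound at that point bounds the additive term in Theorem 1.

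**Proposition 3.** *Let $\alpha\le1/4$.*

*(a)* **The additive term is needed.** *Let $\mathcal M=\mathbb R$ and $\Phi(\mu)=|\mu|$, and let $z$ be the $1-\alpha$ standard normal quantile. Every $\alpha$-credible learner has risk at least $z^2\sigma^2/2$ at $\mu=z\sigma$.*

*(b)* **Convexity is needed.** *Let $\varphi:\mathbb R^k\to\mathbb R$ have closed sublevel sets, at least one of which is not convex. On $\mathcal M=(\mathbb R^k)^L$, put $\Phi(\mu)=\max_{i\le L}\varphi(\mu_i)$. There is $c_\varphi>0$ such that, for every $L$, at some noise level $\sigma$ and some mean, every $\alpha$-credible learner has risk at least $c_\varphi\sigma^2\sqrt L$.*

Thus, for criteria that apply one such score $\varphi$ to many blocks, a dimension-free guarantee holds exactly when the sublevel sets of $\varphi$ are convex.

## 4 Applications

### 4.1 Linear Models with an Incomplete Expert

Let $\Omega$ be any seminorm on the weights, and set $\Phi(\mu)=\min\{\Omega(\theta):X\theta=\mu\}$. This is a convex criterion. Represent the output of Theorem 1 by a minimizing vector $\tilde\theta$. Then $\Omega(\tilde\theta)\le\Omega(\theta)$ with probability at least $1-\alpha$, on every design. The learner $\hat\mu$ may be the cross-validated LASSO, best subset selection, or anything else of finite risk.

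- With $\Omega=\operatorname{eye}$, the model is at least as good as the truth by the measure of [1], without the loss of accuracy seen in Section 3.2.
- With $\Omega(\theta)=\|\theta_{\mathcal U}\|_1$, the unknown features receive no more total weight than they truly carry. If the expert's list is complete, they all receive exactly zero, whatever the correlations.
- Adding terms $|\theta_i-\theta_j|$ for chosen pairs of known features expresses grouping. If the truth has zero unknown weights and equal weights on these pairs, then so does the output.

### 4.2 Testing the Expert

Let $C\subseteq\mathcal M$ be any nonempty closed convex hypothesis, and let $\Phi$ be $0$ on $C$ and $1$ elsewhere. Rejecting when $\tilde\mu\notin C$ gives a test of level $\alpha$. By Markov's inequality, it fails to reject at $\mu\notin C$ with probability at most
$$\frac{(1+\eta)\operatorname{Risk}(\hat\mu,\mu)+c(\eta,\alpha)\sigma^2}{\operatorname{dist}(\mu,C)^2}.$$
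So, up to constants, refuting a convex hypothesis is never harder than estimating the mean, at the same noise level and in any dimension.

### 4.3 Nonlinear Risk Scores

Theorem 2 applies to any predictor of a binary outcome, such as a neural network. The criterion $\Phi(f)=\|f-\mathbb E[f\mid x_{\mathcal K}]\|$ measures reliance on information beyond the known risk factors. The distance from $f$ to the functions that increase in those factors measures departure from monotonicity. Both criteria are convex. Part (b) treats claims one at a time, such as "feature $j$ is not needed", and its main cost is proportional to the number of false claims.

## 5 Discussion & Conclusion

For convex criteria in Gaussian regression, the two halves of credibility are compatible. Any learner can be made to agree with the expert as well as the truth does, and the relative loss in risk can be made arbitrarily small once that risk is large compared with $\sigma^2$.

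The results have limits. Theorem 1 does not give an efficient algorithm. Our proof gives a constant that is doubly exponential in $\eta^{-3}$, and we do not know its best order. Theorem 2 has small constants, but needs held-out labels and the covariate distribution. Both theorems use squared error and a class containing the truth. Neither covers logistic loss, and we report no experiments. Finally, controlling a criterion does not certify each individual feature that the model uses.

## Appendix

In A.1–A.4 we rescale so that $\sigma=1$. We write $\gamma$ for the standard normal density on $\mathbb R^n$.

### A.1 Reduction to a Bayesian Inequality

Let $\pi$ be a probability measure and $\nu$ a measure of total mass $\Lambda\ge 0$, both finitely supported in $\mathcal M$. Put
$$p(y)=\int e^{\langle y,a\rangle-\|a\|^2/2}\,\pi(da),\qquad q_t(y)=\int_{C_t}e^{\langle y,a\rangle-\|a\|^2/2}\,\nu(da),$$
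with $C_\infty=\mathcal M$ and $q=q_\infty$. Let $\mathcal T=\Phi(\operatorname{supp}\nu)$. Let $t(y)$ be the least $t\in\mathcal T$ with $q_t(y)\ge p(y)$, or $\infty$ if there is none.

Draw $\mu\sim\pi$ and $y=\mu+\varepsilon$, so that $y$ has density $p\gamma$. Define
$$m=\mathbb E[\mu\mid y],\qquad v=\mathbb E\big[\|\mu-m\|^2\mid y\big],\qquad V=\mathbb Ev,\qquad D=\operatorname{dist}(m,C_{t(y)}).$$

**Proposition 4.** *There is $c_0=c_0(\eta,\alpha)$ such that $\mathbb ED^2\le\eta V+\alpha\Lambda+c_0$ for all such $\pi$ and $\nu$.*

*Proof of Theorem 1, given Proposition 4.* Put $c=c_0+2$. For $a\in\mathcal M$ write
$$b(a)=(1+\eta)\operatorname{Risk}(\hat\mu,a)+c,\qquad \operatorname{Fail}(\tilde\mu,a)=\mathbb P_a\big(\Phi(\tilde\mu)>\Phi(a)\big).$$

First fix a nonempty finite set $F\subset\mathcal M$. We claim that some learner has $\operatorname{Risk}<b(a)$ and $\operatorname{Fail}<\alpha$ at every $a\in F$. The vectors of risks and failure probabilities of randomized learners with finite risk form a convex set. If the claim is false, this set is disjoint from the open orthant below the target vector. Separating them gives nonnegative measures $\pi,\nu$ on $F$, not both zero, such that every learner satisfies
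$$\int\operatorname{Risk}\,d\pi+\int\operatorname{Fail}\,d\nu\ \ge\ \int b\,d\pi+\alpha\Lambda. \tag{1}$$
If $\pi=0$, the constant learner at a minimizer of $\Phi$ on $F$ contradicts (1). So we may scale $\pi$ to be a probability measure.

Let $\tilde\mu$ be the projection of $m$ onto $C_{t(y)}$. Its Bayes risk is $V+\mathbb ED^2$. It can fail at $a$ only if $\Phi(a)<t(y)$. By the definition of $t(y)$, these points $a$ together contribute less than $p(y)$ to $q(y)$. Hence
$$\int\operatorname{Fail}\,d\nu\le\int p\gamma=1 .$$
The left side of (1) is therefore at most $(1+\eta)V+\alpha\Lambda+c_0+1$. Since $V\le\int\operatorname{Risk}(\hat\mu,\cdot)\,d\pi$, this contradicts (1) and proves the claim.

To pass to all of $\mathcal M$ we use the standard compactness theorem [18]. For a compact metric action space and a dominated model on $\mathbb R^n$, the randomized rules form a compact set in the weak topology. In that topology, the expectation of any nonnegative lower semicontinuous loss is lower semicontinuous.

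Take as action space the closure of $\mathcal M$ in the one-point compactification of $\mathbb R^n$. Squared error, set to $+\infty$ at infinity, is lower semicontinuous. So is the indicator of the open set $\{a'\in\mathcal M:\Phi(a')>\Phi(a)\}$. Thus the constraints $\operatorname{Risk}\le b(a)$ and $\operatorname{Fail}\le\alpha$ define closed sets of rules. Any finitely many of these sets intersect, so all of them do. A rule in the intersection has finite risk, and so takes values in $\mathcal M$ almost surely. ∎

### A.2 Shifting the Data

Let $B$ be an independent standard Brownian motion in $\mathbb R^n$. Define
$$Y_\tau=y+\tau\mu+B_\tau,\qquad \phi_\tau(z)=\log\int e^{\langle z,a\rangle-(1+\tau)\|a\|^2/2}\,\pi(da),\qquad M_\tau=\nabla\phi_\tau(Y_\tau).$$
The function $\phi_\tau$ is convex, and $\phi_0=\log p$. By Bayes' rule, $M_\tau=\mathbb E[\mu\mid (Y_{u})_{0\le u\le\tau}]$. So $M_\tau$ is a continuous $\mathcal M$-valued martingale with $M_0=m$. Put $G=\max\{\|\mu-m\|,\sqrt v\}$, and note that $\mathbb EG^2\le2V$.

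**Lemma 5.** *Let $A\ge1$, $\kappa\ge32A^2$ and $R\ge\kappa^3$. Put $\tau=\kappa/R^2$ and $\tau'=\kappa^6/R^2$. Then*
$$\mathbb P\big(\operatorname{dist}(M_{\tau'},C_{t(y)})\ge R/2\big)\le2\,\mathbb P\big(\|M_{\tau'}-M_\tau\|>R/4\big)+2\,\mathbb P(G>AR)+(2\Lambda+4)e^{-\kappa}.$$

*Proof.* **Step 1: the extra observation changes the potential little.** Define
$$\ell=\phi_\tau(Y_\tau)-\log p(y)-\langle B_\tau,\mu\rangle-\tfrac\tau2\|\mu\|^2=\log\int e^{\langle B_\tau,a-\mu\rangle-\tau\|a-\mu\|^2/2}\,\pi(da\mid y).$$
Integrating over $B_\tau$ gives $\mathbb Ee^\ell=1$, so
$$\mathbb P(\ell>\kappa)\le e^{-\kappa}. \tag{2}$$
By Jensen's inequality,
$$\ell\ge\langle B_\tau,m-\mu\rangle-\tfrac\tau2\big(v+\|m-\mu\|^2\big).$$
When $G\le AR$, the subtracted term is at most $A^2\kappa$. In that case, given $(\mu,y)$, the first term is a centered Gaussian with variance at most $A^2\kappa$. Hence
$$\mathbb P(\ell<-3A^2\kappa)\le\mathbb P(G>AR)+e^{-\kappa}.$$

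Define the exceptional event
$$\mathcal F=\{q(y)\ge e^\kappa p(y)\}\cup\{\ell<-3A^2\kappa\}\cup\{\|M_{\tau'}-M_\tau\|>R/4\}.$$
Since $\mathbb E[q(y)/p(y)]=\Lambda$, we have
$$\mathbb P(\mathcal F)\le(\Lambda+1)e^{-\kappa}+\mathbb P(G>AR)+\mathbb P(\|M_{\tau'}-M_\tau\|>R/4). \tag{3}$$

**Step 2: a shift that nearly preserves probabilities.** The quantities above are functions of $\omega=(\mu,B_\tau,Y_{\tau'},y)$.

Let $t_0$ be the largest $t\in\mathcal T$ with $\operatorname{dist}(M_{\tau'},C_t)\ge R/2$. Let $u$ be the unit vector pointing to $M_{\tau'}$ from its projection on $C_{t_0}$. If there is no such $t$, let $u$ be a fixed unit vector. Then $u$ depends only on $Y_{\tau'}$, and whenever $t_0$ exists,
$$\langle u,a\rangle\le\langle u,M_{\tau'}\rangle-R/2\qquad\text{for all }a\in C_{t_0}. \tag{4}$$

Put $h=\kappa^2/R$. Obtain $\omega^-$ from $\omega$ by replacing $y$ with $y^-=y-hu$, keeping the other three coordinates. A superscript minus denotes evaluation at $\omega^-$. In particular $M_{\tau'}^-=M_{\tau'}$ and $Y_\tau^-=Y_\tau-hu$.

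Conditioning on $(\mu,B_\tau,Y_{\tau'})$ amounts to conditioning on $\mu$, $B_\tau$ and $\varepsilon+B_{\tau'}-B_\tau$. Given these, $y$ is Gaussian with covariance $w^2I$, where
$$w^2=\frac{\tau'-\tau}{1+\tau'-\tau}\ge\frac{\tau'}4 .$$
Here we used $2\tau\le\tau'\le1$. The shift is thus by $\beta=h/w\le2/\kappa$ standard deviations.

Under the shifted law, the log density ratio of the shifted to the original law is distributed as $\beta Z+\beta^2/2$, with $Z$ standard normal. It exceeds $\log2$ with probability at most $\mathbb P(Z>\kappa/4)\le e^{-\kappa}$. Therefore
$$\mathbb P(\omega^-\in\mathcal F)\le2\,\mathbb P(\mathcal F)+e^{-\kappa}. \tag{5}$$

**Step 3: the shift lands in the exceptional event.** Suppose that $\operatorname{dist}(M_{\tau'},C_{t(y)})\ge R/2$ and $\ell\le\kappa$. Since $M_{\tau'}\in\mathcal M$, the level $t(y)$ is finite. So $t_0$ exists, $t(y)\le t_0$, and $q_{t_0}(y)\ge p(y)$. By (4),
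$$\log q(y^-)\ge\log q_{t_0}(y^-)\ge\log p(y)-h\langle u,M_{\tau'}\rangle+hR/2 .$$
Convexity gives $\phi_\tau(Y_\tau)\ge\phi_\tau(Y_\tau^-)+h\langle u,M_\tau^-\rangle$. In terms of $\ell$, this reads
$$\log p(y)+\ell\ge\log p(y^-)+\ell^-+h\langle u,M_\tau^-\rangle .$$
Combining the last two displays,
$$\log\frac{q(y^-)}{p(y^-)}\ge\ell^--\ell+\frac{hR}2-h\|M_{\tau'}^--M_\tau^-\| .$$
If $\omega^-\notin\mathcal F$, the right side is at least $\kappa^2/4-(3A^2+1)\kappa\ge\kappa$. That puts $\omega^-$ in $\mathcal F$, a contradiction. So $\omega^-\in\mathcal F$, and the lemma follows from (2), (3) and (5). ∎

### A.3 Counting Large Increments

Sums over $R$ below run over any set of powers of two. For every nonnegative random variable $\xi$, summing a geometric series gives
$$\sum_RR^2\,\mathbb P(\xi>AR)\le\frac{4\,\mathbb E\xi^2}{3A^2}. \tag{6}$$

**Lemma 6.** *Let $A\ge1$. For each $R$, let $0\le\tau_0\le\dots\le\tau_J$ be deterministic times, which may depend on $R$. Then*
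$$\sum_R\frac{R^2}J\sum_{j=0}^{J-1}\mathbb P\big(\|M_{\tau_{j+1}}-M_{\tau_j}\|>R/4\big)\le\Big(\frac{1024A}J+\frac{16}{3A^2}\Big)V .$$

*Proof.* Let $W=\sup_\tau\|M_\tau-m\|$. Doob's inequality gives $\mathbb EW^2\le4V$. By (6), the events $\{W>AR\}$ contribute at most $16V/(3A^2)$.

For the rest, define the convex, continuously differentiable function
$$\chi_R(x)=\begin{cases}\|x\|^3/R,&\|x\|\le AR,\\ 3A^2R\|x\|-2A^3R^2,&\|x\|>AR.\end{cases}$$
Splitting the sum at $R=\|x\|/A$ gives $\sum_R\chi_R(x)\le8A\|x\|^2$.

For all $x,x'$ we have
$$\big\langle\|x\|x-\|x'\|x',\,x-x'\big\rangle\ge\tfrac12(\|x\|+\|x'\|)\|x-x'\|^2\ge\tfrac12\|x-x'\|^3 .$$
Integrating along a segment shows that, when $\|x\|,\|x'\|\le AR$,
$$\chi_R(x')-\chi_R(x)-\langle\nabla\chi_R(x),x'-x\rangle\ge\frac{\|x'-x\|^3}{2R}.$$
By convexity, the left side is nonnegative for all $x,x'$.

Apply this with $x=M_{\tau_j}-m$ and $x'=M_{\tau_{j+1}}-m$. The linear terms have mean zero, and the other terms telescope. By Jensen's inequality,
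$$\frac{R^2}{128}\sum_j\mathbb P\big(\|M_{\tau_{j+1}}-M_{\tau_j}\|>R/4,\ W\le AR\big)\le\mathbb E\chi_R(M_{\tau_J}-m)\le\mathbb E\chi_R(\mu-m).$$
Summing over $R$ and dividing by $J$ gives the term $1024AV/J$. ∎

### A.4 Proof of Proposition 4

Put $A=100/\eta$ and $J=\lceil10^9\eta^{-3}\rceil$. Choose a power of two $R_0$, depending only on $\eta$ and $\alpha$, so large that
$$R_0^{6^{-J}}\ge32A^2,\qquad S:=\sum_{R\ge R_0}R^2\exp\big(-R^{6^{-J}}\big)\le\frac{\alpha\eta}{264}.$$
For each power of two $R\ge R_0$, define the event
$$\mathcal B_R=\{R\le D<2R,\ D^2>\eta v/2\},$$
which depends only on $y$. Then
$$\mathbb ED^2\le R_0^2+\frac\eta2V+4\sum_{R\ge R_0}R^2\,\mathbb P(\mathcal B_R). \tag{7}$$

On $\mathcal B_R$, let $e$ be the unit vector pointing to $m$ from its projection on $C_{t(y)}$. For any fixed $\tau'$,
$$\operatorname{dist}(M_{\tau'},C_{t(y)})\ge D+\langle e,M_{\tau'}-m\rangle .$$
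Given $y$, the inner product has mean zero and variance at most $v\le8R^2/\eta$. By Cantelli's inequality, it exceeds $-R/2$ with conditional probability at least $\eta/33$. Hence
$$\mathbb P(\mathcal B_R)\le\frac{33}\eta\,\mathbb P\big(\operatorname{dist}(M_{\tau'},C_{t(y)})\ge R/2\big). \tag{8}$$

Now set $\kappa_j=R^{6^{j-J}}$ and $\tau_j=\kappa_j/R^2$ for $0\le j\le J$. For $j<J$ we have $\kappa_{j+1}=\kappa_j^6$, $\kappa_j\ge32A^2$ and $\kappa_j^3\le R$. So Lemma 5 bounds the right side of (8), with $(\tau,\tau')=(\tau_j,\tau_{j+1})$.

Average over $j$ and sum over $R$. Using Lemma 6, and (6) with $\xi=G$, we obtain
$$4\sum_{R\ge R_0}R^2\,\mathbb P(\mathcal B_R)\le\frac{132}\eta\Big[\Big(\frac{2048A}J+\frac{16}{A^2}\Big)V+(2\Lambda+4)S\Big]\le\frac\eta2V+\alpha\Lambda+2 .$$
With (7), this proves the proposition with $c_0=R_0^2+2$. ∎

### A.5 The Validation Procedure

Condition on $\hat f$. Fix $g\in\mathcal M$ and put $\Delta=\|g-\hat f\|$. The summands of $T(g)$ lie in $[-1,1]$, have second moment at most $\Delta^2$, and have mean $\langle f^*-\hat f,g-\hat f\rangle$. By Bernstein's inequality, $T(g)$ is within $\Delta^2/4$ of its mean, except with probability $2e^{-N\Delta^2/38}$. When this happens, call $g$ *well measured*. Such a $g$ has two properties.

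1. If $g$ is the projection of $\hat f$ onto a closed convex set containing $f^*$, then the mean is at least $\Delta^2$. So $g$ passes.
2. If $g$ passes, then the mean is at least $\Delta^2/2$. Expanding the square, this says that $\|g-f^*\|\le\|\hat f-f^*\|$.

*Proof of Theorem 2(a).* The sets in a bin are nested, so the closure of their union is convex. By weak compactness, their intersection contains a point within $\sqrt{(k+1)\delta}$ of $\hat f$. Thus
$$k\delta\le\|g_k-\hat f\|^2\le\|f_k-\hat f\|^2\le(k+1)\delta .$$
Since $f_k$ lies in the set that defines $g_k$, the projection inequality gives $\|f_k-g_k\|^2\le\delta$.

All $g_k$ with $k\ge1$ are well measured, except with probability $\sum_{k\ge1}2(\alpha/3)^k\le\alpha$. On this event, the bin containing $C_{\Phi(f^*)}$ is accepted, by property 1 or because it is bin $0$. Sets in later bins are farther from $\hat f$, so by nesting they are contained in $C_{\Phi(f^*)}$. Hence $\tilde f\in C_{\Phi(f^*)}$.

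If the chosen bin is $0$, then $\|\tilde f-\hat f\|\le\sqrt\delta$. Otherwise property 2 gives $\|\tilde f-f^*\|\le\|g_k-f^*\|+\sqrt\delta\le\|\hat f-f^*\|+\sqrt\delta$. ∎

*Proof of Theorem 2(b).* For a set $I$ of claims, let $g_I$ be the projection of $\hat f$ onto the members of $\mathcal M$ that satisfy every claim outside $I$, if there are any. Put
$$\delta_j=38\big(j\log(2H)+\log(4/\alpha)\big)/N .$$
Accept $I$ if $\|g_I-\hat f\|^2\le\delta_{|I|}$ or if $g_I$ passes. Return $g_I$ for a smallest accepted $I$, or $\hat f$ if there is none.

Every $g_I$ with $\|g_I-\hat f\|^2>\delta_{|I|}$ is well measured, except with probability
$$\sum_{j\ge0}H^j\cdot2(2H)^{-j}\cdot\alpha/4=\alpha .$$
On this event, property 1 shows that the set of false claims is accepted. So the chosen $I$ has $|I|\le s$, and $g_I$ violates at most $s$ claims. Either $g_I$ is within $\sqrt{\delta_s}$ of $\hat f$, or property 2 applies. Both cases give the stated bound. ∎

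### A.6 Lower Bounds

*Proof of Proposition 3(a).* At $\mu=0$, the event $\{\tilde\mu\ne0\}$ has probability at most $\alpha$. By the Neyman–Pearson lemma, it has probability at most $1/2$ at $\mu=z\sigma$. Off this event, the squared error at $\mu=z\sigma$ is $z^2\sigma^2$. ∎

*Proof of Proposition 3(b).* Let $C$ be a nonconvex sublevel set of $\varphi$. Since $C$ is closed, there are points $x+a$ and $x-a$ in $C$ with $\rho=\operatorname{dist}(x,C)>0$. Take $\sigma^2=2\|a\|^2\sqrt L$.

Let $P$ be the law of $y$ at the mean $(x,\dots,x)$. Let $Q$ be its law when the blocks of the mean are independent and uniform on $\{x+a,x-a\}$. Then
$$1+\chi^2(Q\,\|\,P)=\cosh\big(\|a\|^2/\sigma^2\big)^L\le e^{1/8},$$
so the total variation distance between $P$ and $Q$ is below $1/4$.

An $\alpha$-credible learner lies in $C^L$ with $Q$-probability at least $3/4$, and hence with $P$-probability at least $1/2$. Its risk at $(x,\dots,x)$ is therefore at least
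$$\frac{L\rho^2}{2}=\frac{\rho^2}{4\|a\|^2}\,\sigma^2\sqrt L .\qquad∎$$

*The EYE example of Section 3.2.* Let $\sigma=1$, $X=I$ and $k=|\mathcal K|$. Let the only nonzero true weight be $\theta_j=2\sqrt k$, for some $j\in\mathcal U$. For any $\lambda\ge0$, possibly depending on the data, let $\hat\theta$ minimize $\frac12\|y-\theta\|^2+\lambda\operatorname{eye}(\theta)$. Write $Z$ for the square root in $\operatorname{eye}(\hat\theta)$.

Suppose that $|\varepsilon_j|\le\sqrt k$ and $|\hat\theta_j-\theta_j|\le\sqrt k/2$. Stationarity in coordinate $j$ gives
$$\lambda\le y_j-\hat\theta_j\le\tfrac32\sqrt k\le\hat\theta_j\le Z .$$
Stationarity in the known coordinates gives $\hat\theta_{\mathcal K}=\varepsilon_{\mathcal K}/(1+\lambda/Z)$, whose norm is at least $\|\varepsilon_{\mathcal K}\|/2$. So whenever $|\varepsilon_j|\le\sqrt k$,
$$\|\hat\theta-\theta\|^2\ge\tfrac14\min\{k,\|\varepsilon_{\mathcal K}\|^2\}.$$
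The risk is therefore at least a constant multiple of $k$. ∎
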